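# $L^p$ adaptive density estimation with the exact minimax constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1\le p<\infty$ and a compactly supported wavelet basis of class $C^r$. We construct one density estimate whose maximal $L^p$ risk is $1+o(1)$ times the minimax risk on every non-degenerate ball of compactly supported densities in $B_{s\pi q}$, normed by wavelet coefficients, with $0<s<r$, $p\le\pi\le\infty$ and $1\le q\le\infty$. The indices, the radius and the support are unknown, and the densities may be unbounded. The same estimate is asymptotically minimax for an infinite-dimensional family of more general norms. The main tool is a rule that selects among stretched-exponentially many arbitrary functions with leading constant one. On the balls of $B_{spq}$ its remainder is $O((n\log n)^{-s/(2s+1)})$. This order is optimal for selection unless $p$ is an even integer, in which case the remainder is smaller by a power of $n$. The estimate is assembled from nearly minimax rules for auxiliary classes and is not a practical algorithm.

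*Keywords:* adaptive estimation; Besov spaces; density estimation; exact minimax constant; selection of estimates; U-statistics; wavelet bases

## 1. Introduction

The subject of this paper is the price of not knowing the regularity of a density $f$ on $\mathbb R$, which is to be estimated in $L^p$ from independent observations $X_1,\dots,X_n$.

In terms of rates, this price is well understood. Kerkyacharian, Picard and Tribouley (1996), hereafter KPT, keep or discard whole levels of a wavelet expansion according to a U-estimate of their energy. For $p\ge2$ and a wavelet of class $C^r$, they obtain the minimax rate $n^{-s/(2s+1)}$ on all balls of compactly supported densities in $B_{spq}$, $1/p<s<r+1$. Later work covers all $p\ge1$, anisotropic classes and unbounded densities, in some zones up to logarithms (Goldenshluger and Lepski 2011; Sart 2021). These results bound the risk by an unspecified multiple of the minimax risk.

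To remove this multiple, one may compute a minimax estimate for each possible class on most of the sample, and let the remaining observations choose among them. This succeeds in $L^2$, where differences of squared losses are linear in $f$. In $L^p$ we shall estimate the loss $\|g-f\|_p$ of a candidate $g$ more accurately than $f$ itself can be estimated.

Wavelets show why this is possible. The projection of $f$ at level $j$ is observed pointwise with noise of size $\sqrt{2^j/n}$. The loss, however, is an average over about $2^j$ nearly independent locations, and deconvolution recovers this average with precision $\sqrt{2^j/(nj)}$. Balancing against the bias $2^{-js}$ gives $(n\log n)^{-s/(2s+1)}$. The extra logarithm allows the choice to be made on a vanishing fraction of the sample.

To state the results, put
$$R_n(\hat f,f)=(\mathrm E_f\|\hat f-f\|_p^p)^{1/p},\qquad R_n(\hat f;\mathcal F)=\sup_{f\in\mathcal F}R_n(\hat f,f),\qquad R_n(\mathcal F)=\inf_{\hat f}R_n(\hat f;\mathcal F).$$
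The infimum is over all estimates, including those that know $\mathcal F$. KPT call $f^\star$ adaptive if $R_n(f^\star;\mathcal F)\le CR_n(\mathcal F)$ for every class of the scale. For each $1\le p<\infty$ we construct $f^\star$ such that
$$R_n(f^\star;\mathcal F)\big/R_n(\mathcal F)\longrightarrow1 .$$
This holds on every non-degenerate ball of compactly supported densities in $B_{s\pi q}$, with the wavelet norm, for $0<s<r$, $\pi\ge p$ and any $q$. It also holds for a wide family of other monotone norms of the level energies (Theorem 1). The rate of KPT is retained for all $0<s<r+1$ (Corollary 1). Theorem 2 is the underlying selection result, and Theorem 3 shows that its remainder has the best possible order when $p$ is not an even integer.

Exact adaptation is known under quadratic loss. See Efromovich (1985, 2008) for densities in ellipsoids, and Zhang (2005) for Besov balls in white noise. Its derivation from aggregation in $L^2$ is due to Nemirovski (2000); see also Rigollet and Tsybakov (2007). Korostelev and Nussbaum (1999) found the exact sup-norm constant for known Hölder regularity. We know of no published exact adaptation result for Besov balls of densities with $p\ne2$.

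General selection rules have leading constant $3$ in $L^1$ (Devroye and Lugosi 1996) and, in white noise, in $L^p$ (Goldenshluger 2009). In $L^1$, an estimate allowed to leave the list of candidates attains $2$, which is optimal for arbitrary densities (Bousquet *et al.* 2019; Kale *et al.* 2026; Aamand *et al.* 2026). Theorem 2 avoids this barrier because its remainder depends on the regularity of $f$.

Several of our tools come from the estimation of norms. Unbiased estimation of an approximation to $|x|^p$, lower bounds by moment matching, and the special role of even $p$ go back to Lepski *et al.* (1999); see also Cai and Low (2011). Han *et al.* (2020) obtained the rate $(n\log n)^{-s/(2s+1)}$, adaptively, for non-even norms in white noise. The resolution level is chosen as in Lepskii (1990). What we need in addition is a version for Poisson noise of unknown and unbounded intensity, uniform over very many candidates. We also need a reduction of all the balls to one finite list of classes, at a cost of only $1+o(1)$.

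Compared with the procedure of KPT, ours gives up computational simplicity. It attains the minimax constant without identifying it in closed form. We do not treat $\pi<p$, and we do not claim that the second-order term in Theorem 1 is optimal.

## 2. Main results

### 2.1. Summary

Section 2.2 fixes the wavelet notation and the classes. Section 2.3 defines the estimates and states the results. Section 2.4 lists the lemmas on which the proofs of Section 3 rest.

Throughout, $L=\log n$. The positive constants $c$ and $C$ may change from line to line. They may depend on $p$, the wavelet and the class, but not on $n$ or on the density in the class. Inequalities are asserted for $n$ large enough, uniformly over the class. We allow randomized estimates; by Jensen's inequality this does not change minimax risks.

### 2.2. Wavelets and Besov spaces

Let $\phi$ and $\psi$ be an orthonormal scaling function and its wavelet, of class $C^r$ with $r\ge1$, supported in $[-S,S]$. Let $P_j$ be the operator with kernel $K_j(x,y)=\sum_k\phi_{jk}(x)\phi_{jk}(y)$. This kernel vanishes for $|x-y|>2S2^{-j}$, and $|K_j|\le\kappa2^j$ for a constant $\kappa$. Put $Q_{-1}=P_0$ and $Q_l=P_{l+1}-P_l$. For $1\le\pi\le\infty$, the level energies of $h$ are
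$$b^\pi_{-1}(h)=\Big\|\Big(\int h\phi_{0k}\Big)_k\Big\|_{\ell^\pi},\qquad b^\pi_l(h)=2^{l(1/2-1/\pi)}\Big\|\Big(\int h\psi_{lk}\Big)_k\Big\|_{\ell^\pi}\quad(l\ge0).$$
The $P_j$ are uniformly bounded on $L^\pi$, and (Meyer 1990)
$$\|(Q_lh)^{(i)}\|_\pi\le C2^{li}b_l^\pi(h)\quad(0\le i\le r),\qquad b_l^\pi(h)\le C2^{-li}\|h^{(i)}\|_\pi\quad(0\le i\le r+1).\tag{1}$$
For $l=-1$ the second inequality is used only with $i=0$.

The norm used by KPT is
$$\|h\|_{s\pi q}=b_{-1}^\pi(h)+\big\|(2^{ls}b_l^\pi(h))_{l\ge0}\big\|_{\ell^q}.\tag{2}$$
It characterizes $B_{s\pi q}$ for $0<s<r$. We write $\mathcal F_{s\pi q}(M,B)$ for the set of densities supported in $[-B,B]$ with $\|f\|_{s\pi q}\le M$.

More generally, let $\mathcal N$ map non-negative sequences $(x_l)_{l\ge-1}$ to $[0,\infty]$. We call $\mathcal N$ *admissible* if:

- it is monotone, positively homogeneous and countably subadditive;
- its value $w_l$ at the $l$th unit sequence is positive and finite;
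- for some $0<s_1\le s_2<r$ and all $i\ge0$, with $x_l=0$ for $l<-1$,
$$\mathcal N(x_{\cdot-i})\le C2^{s_2i}\mathcal N(x),\qquad\mathcal N(x_{\cdot+i})\le C2^{-s_1i}\mathcal N(x).\tag{3}$$

An *admissible ball* is a set
$$\mathcal F=\{f\text{ density}:\ \operatorname{supp}f\subset[-B,B],\ \|f\|:=\mathcal N(b^\pi(f))\le M\},\qquad p\le\pi\le\infty,$$
with $\mathcal N$ admissible. The norm (2) with $0<s<r$ corresponds to $s_1=s_2=s$. One may also replace $2^{ls}$ by any weights whose successive ratios lie in $[2^{s_1},2^{s_2}]$, and $\ell^q$ by any rearrangement-invariant sequence norm.

A ball is *non-degenerate* if it contains a density of norm less than $M$. Mixing that density with a little of a smooth one, we obtain a density $f_0$ in the ball that has norm less than $M$ and is bounded below on an interval.

By (3), $c2^{s_1i}\le w_{l+i}/w_l\le C2^{s_2i}$ for $i\ge0$. Since $b_l^\pi(f)\le M/w_l$ on an admissible ball, (1) gives
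$$\|f\|_p\le C,\qquad\|f-P_jf\|_p\le C/w_j.\tag{4}$$
The bounds (4) also hold on $\mathcal F_{spq}(M,B)$ for every $s>0$, with $w_j=2^{js}$.

### 2.3. Estimates and results

**The selection rule.** Suppose that $n$ observations and functions $g_1,\dots,g_N\in L^p$ are given. Put $T=\lfloor n/3\rfloor$ and use the first $T$ observations as a pilot sample. Draw an independent Poisson variable $T'$ with mean $T$, and call the next $T'$ observations $Y_1,\dots,Y_{T'}$. If too few remain, the rule returns the index $1$.

Let $\mathcal J_n=\{j:n^{1/(2r+4)}\le2^j\le n/L^2\}$. For $j\in\mathcal J_n$ and $I=[k2^{-j},(k+1)2^{-j})$, let $I^*$ be the $2S2^{-j}$-neighbourhood of $I$. With $\theta=(\log2)/(512p\kappa^2)$, define
$$z_I=\frac{T2^{-j}}{(1+|k|2^{-j})^{4}},\qquad\Lambda_I=z_I+\#\{\text{pilot observations in }I^*\},$$
$$\sigma_I=\frac{2^j\sqrt{\Lambda_I}}T,\qquad\tau_I=\frac{\sqrt{\theta j}}{\sigma_I}.$$
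Let $\varsigma_j$ be the $L^p$ norm of the step function equal to $\sigma_I$ on each $I$.

Fix an even $C^\infty$ function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$. Define real Schwartz functions $H$ and, for $x\in I$, $H_x$ by
$$\int e^{\mathrm itu}H(u)\,du=\chi(t),\qquad\int e^{\mathrm itu}H_x(u)\,du=\chi(t/\tau_I)\prod_{\ell=1}^{T'}\Big(1+\frac{\mathrm itK_j(x,Y_\ell)}T\Big).$$
The product is a generating function for U-statistics of all orders. We estimate $\|P_jf-g_i\|_p$ by
$$\hat d_{ij}=\Big(\iint|u-g_i(x)|^pH_x(u)\,du\,dx\Big)_+^{1/p}.$$

The function $H$ has integral $1$ and all its higher moments vanish. The Taylor polynomial of degree $\lceil p\rceil-1$ of $v\mapsto|z+v|^p$ has error at most $C|v|^p$, uniformly in $z$. Hence
$$C_p=\sup_z\Big|\int|z+v|^pH(v)\,dv-|z|^p\Big|<\infty .$$
If $p$ is an even integer, then $C_p=0$. Otherwise $C_p>0$, because $|z|^p$ is not $C^\infty$. Put
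$$\varepsilon_j=\varsigma_j\big(2^{-j/(8p^2)}+C_p^{1/p}(\theta j)^{-1/2}\big).$$
Let $\hat\jmath$ be the smallest $j\in\mathcal J_n$ such that $|\hat d_{ij}-\hat d_{il}|\le3(\varepsilon_j+\varepsilon_l)$ for all $i$ and all $l\ge j$ in $\mathcal J_n$. The selected index $\hat\imath$ minimizes $\hat d_{i\hat\jmath}$.

**The adaptive estimate.** Put $m=n-\lceil n/\sqrt L\rceil$ and $J=\lceil L^2\rceil$. Let $\mathcal G$ be the set of multiples of $2^{-(r+1)J^2}$ in $[0,J]$. A *cell* is a non-empty set of densities defined by
$$\operatorname{supp}f\subset[-B',B'],\qquad b_l^{\pi'}(f)\le t_l\quad(-1\le l<J^2),\qquad\|f-P_{J^2}f\|_p\le2^{-J^{3/2}},$$
where $B'$ and the $t_l$ belong to $\mathcal G$, and $1/\pi'$ is a multiple of $J^{-3}$ in $[0,1]$. There are at most $\exp(CL^8)$ cells.

From the first $m$ observations we form a list of candidates. It contains:

- for each cell $\mathcal C$, an estimate whose maximal risk on $\mathcal C$ is at most $R_m(\mathcal C)+1/n$;
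- the projection estimates $m^{-1}\sum_{i\le m}K_j(\cdot,X_i)$ for $1\le2^j\le m$;
- optionally, up to $n$ further estimates of any kind.

Any candidate whose $L^p$ norm exceeds $n$ is replaced by $0$. The estimate $f^\star$ is the candidate chosen by the selection rule, applied to the last $n-m$ observations. For the finitely many $n$ for which this is undefined, put $f^\star=0$. The construction uses no parameter of the class.

**Theorem 1.** *Let $1\le p<\infty$. For every non-degenerate admissible ball $\mathcal F$ and all large $n$,*
$$R_n(f^\star;\mathcal F)\le\big(1+C(\log n)^{-s_1/(4s_1+2)}\big)R_n(\mathcal F).$$
*In particular, $R_n(f^\star;\mathcal F)/R_n(\mathcal F)\to1$ on every non-degenerate $\mathcal F_{s\pi q}(M,B)$ with $0<s<r$, $p\le\pi\le\infty$ and $1\le q\le\infty$.*

**Corollary 1.** *Let $0<s<r+1$, $\mathcal F=\mathcal F_{spq}(M,B)$ and $\Delta_n=n^{-s/(2s+1)}(\log n)^{-s/(4s+2)}$.*

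*(a) For every estimate $\tilde f$ in the list and every $f\in\mathcal F$, we have $R_n(f^\star,f)\le R_m(\tilde f,f)+C\Delta_n$. In particular, $R_n(f^\star;\mathcal F)\le Cn^{-s/(2s+1)}$.*

*(b) Given any countable collection of convex sets of densities, the optional candidates can be chosen so that every member $\mathcal C$ contained in such an $\mathcal F$ satisfies*
$$R_n(f^\star;\mathcal C)\le(1+C/\sqrt{\log n})R_n(\mathcal C)+C\Delta_n.$$

Part (a) contains the risk bound of KPT, and their own estimate can be put in the list. Part (b) gives exact minimaxity on $\mathcal C$ whenever $R_n(\mathcal C)\ge cn^{-s/(2s+1)}$. It applies, for example, to countably many balls of compactly supported densities defined through derivatives or moduli of smoothness.

For the selection rule itself, put
$$v_j=\sqrt{\frac{2^j}{n\Gamma_j}},\qquad\Gamma_j=\begin{cases}2^{j/(4p^2)}&\text{if }p\text{ is an even integer},\\ j&\text{otherwise.}\end{cases}$$

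**Theorem 2.** *Let $1\le p<\infty$, $a>0$ and $\log N\le n^{1/(64p(r+2))}$. Let $f$ be a density supported in $[-B,B]$ with $\|f\|_p\le M$, and let $g_1,\dots,g_N\in L^p$ be arbitrary. For $n\ge n_0$, with probability at least $1-n^{-a}$,*
$$\|g_{\hat\imath}-f\|_p\le\min_i\|g_i-f\|_p+C\min_{j\in\mathcal J_n}\big(\|f-P_jf\|_p+v_j\big).$$
*The constants $C$ and $n_0$ depend only on $p,a,M,B,\chi$ and the wavelet.*

On $\mathcal F_{spq}(M,B)$ with $0<s<r+1$, the choice $2^j\asymp(nL)^{1/(2s+1)}$ bounds the remainder by $C(n\log n)^{-s/(2s+1)}$. For even $p$, taking $2^j$ a slightly larger power of $n$ gives $Cn^{-s/(2s+1)-\gamma}$ for some $\gamma>0$. No such gain is possible for other $p$.

**Theorem 3.** *Suppose that $1\le p<\infty$ is not an even integer, that $0<s<r+1$, and that $\mathcal F=\mathcal F_{spq}(M,B)$ is non-degenerate. For all large $n$ there are $g_+,g_-\in\mathcal F$ such that every rule $\tilde\imath\in\{+,-\}$ based on $n$ observations satisfies*
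$$\sup_{f\in\mathcal F}\mathrm P_f\Big(\|g_{\tilde\imath}-f\|_p\ge\min_\pm\|g_\pm-f\|_p+c(n\log n)^{-s/(2s+1)}\Big)\ge\frac13 .$$

### 2.4. Basic ingredients of the proofs

The first lemma gives the accuracy of the loss estimates.

**Lemma 1.** *Under the assumptions of Theorem 2, with probability at least $1-n^{-a}$, for all $i\le N$ and $j\in\mathcal J_n$,*
$$cv_j\le\varepsilon_j\le Cv_j,\qquad\big|\hat d_{ij}-\|P_jf-g_i\|_p\big|\le2\varepsilon_j .$$

The next two lemmas compare cells with balls. Truncating a wavelet series destroys positivity, while a single convolution may multiply the norm by a constant. We therefore average convolutions over many scales, in the spirit of de la Vallée-Poussin means. Let $\varrho$ be a $C^\infty$ density on $[-1,1]$, let $\varrho_k=2^k\varrho(2^k\cdot)$ and $\omega_k=1+2^{1-k}/B$, and put
$$\mathcal A_kh(x)=\omega_k\,(h*\varrho_k)(\omega_kx),\qquad\mathcal A=\frac1J\sum_{k=J+1}^{2J}\mathcal A_k .$$
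This is a Markov operator. It maps densities on $[-B-2^{-2J},B+2^{-2J}]$ to densities on $[-B,B]$.

**Lemma 2.** *Let $\|\cdot\|$ be the norm of an admissible ball. If $h$ is a finite wavelet expansion supported in a fixed bounded interval, then $\|\mathcal Ah\|\le(1+C/J)\|h\|$.*

**Lemma 3.** *Let $\mathcal F$ be a non-degenerate admissible ball. For large $n$, every element of $\mathcal F$ lies in a cell $\mathcal C$ with*
$$R_m(\mathcal C)\le(1+C/\sqrt L)R_n(\mathcal F)+1/n .$$

The last lemma supplies the priors for Theorem 3. It is proved in the Appendix.

**Lemma 4.** *Suppose that $p\ge1$ is not an even integer, and put $D(u)=|u+1|^p-|u-1|^p$. There is $c_1>0$ such that, for every large odd $K$, some odd signed measure $\nu$ on $[-K,K]$ satisfies*
$$\int u^i\,d\nu=0\quad(0\le i\le K),\qquad\int(1+|u|)^p\,d|\nu|\le1,\qquad\int D\,d\nu\ge c_1 .$$

## 3. Proofs

### 3.1. Proof of Lemma 1

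Extend the sample to an infinite sequence. The $Y_\ell$ then form a Poisson process of intensity $Tf$, independent of the pilot sample. This changes nothing outside an event of probability $e^{-cn}$.

*The pilot sample.* Call $I$ active if $I^*$ meets $[-B,B]$. There are at most $Cn$ active intervals over all levels, and $z_I\ge cL^2$ for each of them. Put $\lambda_I=T\int_{I^*}f$. By Chernoff's bounds, outside an event of probability $Cne^{-cL^2}$,
$$\lambda_I\le2\Lambda_I,\qquad\Lambda_I\le3(\lambda_I+z_I)\qquad\text{for all }I.\tag{5}$$
For inactive $I$ this is automatic. We condition on a pilot sample satisfying (5), fix $j$, and write $\varsigma=\varsigma_j$.

The step function $\bar f$ equal to $2^j\lambda_I/T$ on $I$ has bounded support and $\|\bar f\|_p\le C$. Hence $\|\bar f\|_\infty\le C2^{j/p}$ and $\|\bar f^{1/2}\|_p\le C$. With $\Lambda_I\ge z_I$ and (5), this gives
$$c\sqrt{2^j/n}\le\varsigma\le C\sqrt{2^j/n},\qquad\max_I2^{-j/p}\sigma_I\le C2^{-j/(2p)}\varsigma.\tag{6}$$
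The first assertion of the lemma follows.

*A pointwise bound.* Fix $i$ and put
$$h=P_jf-g_i,\qquad d=\|h\|_p,\qquad\Phi(x)=\int|u-g_i(x)|^pH_x(u)\,du,\qquad Z_I=\int_I(\Phi-|h|^p).$$
Thus $\hat d_{ij}^{\,p}=(d^p+\sum_IZ_I)_+$.

For $x\in I$, let $a_\ell=K_j(x,Y_\ell)/T$ and $\xi(x)=\sum_\ell a_\ell-P_jf(x)$. Let $N_I$ be the number of $Y_\ell$ in $I^*$, and put $u_I=2\theta\kappa^2j/\Lambda_I$. Then $2\tau_I^2\sum_\ell a_\ell^2\le u_IN_I$.

We can write $H_x(u)=\tau_I\tilde H(\tau_I(u-\sum_\ell a_\ell))$, where $\tilde H$ has Fourier transform $\chi(t)F(t)$ and
$$F(t)=\prod_\ell(1+\mathrm it\tau_Ia_\ell)e^{-\mathrm it\tau_Ia_\ell}.$$
For every complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$. So $|F|\le e^{u_IN_I}$ on the disc $|t|\le2$. By Cauchy's estimates, each derivative of $\chi F$ is bounded by a constant times $e^{u_IN_I}$. Consequently
$$\int\tilde H=1,\qquad\int(1+|v|)^p|\tilde H(v)|\,dv\le Ce^{u_IN_I}.$$
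Now $\Phi(x)=\int|h(x)+\xi(x)+v/\tau_I|^p\tilde H(v)\,dv$. With $y(x)=|\xi(x)|+1/\tau_I$, we obtain
$$\big|\Phi(x)-|h(x)|^p\big|\le Ce^{u_IN_I}\big(|h(x)|^{p-1}y(x)+y(x)^p\big).\tag{7}$$

*Truncation.* For active $I$, let $\Omega_I$ be the event that $N_I\le4\Lambda_I$ and $\sup_I|\xi|\le L\sigma_I$. It depends only on the process in $I^*$, and not on $i$.

On $I$, the function $\xi$ is a combination, with bounded coefficients, of a bounded number of centred Poisson integrals. Each has variance at most $C\sigma_I^2$ and jumps at most $C2^j/T=C\sigma_I/\sqrt{\Lambda_I}\le C\sigma_I/L$. Bernstein's inequality and (5) give $\mathrm P(\Omega_I^c)\le Ce^{-cL^2}$.

On $\Omega_I$ we have $e^{u_IN_I}\le2^{j/(64p)}$, by the choice of $\theta$. Also $L^p\le2^{j/(64p)}$ for large $n$. So (7) yields
$$|Z_I|1_{\Omega_I}\le\beta_I:=C2^{j/(32p)}\int_I\big(|h|^{p-1}\sigma_I+\sigma_I^p\big).$$

Without any restriction, $y\le C\sigma_I(N_I+\Lambda_I)$, and therefore $|Z_I|\le C\beta_Ie^{u_IN_I}(N_I+\Lambda_I)^p$. Since $u_I\le C/L$,
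$$\mathrm Ee^{4u_IN_I}=\exp\big(\lambda_I(e^{4u_I}-1)\big)\le\exp(16u_I\Lambda_I)\le n^C.$$
As $\Lambda_I\le Cn$, the Cauchy–Schwarz inequality gives
$$\mathrm E|Z_I|1_{\Omega_I^c}\le\beta_In^Ce^{-cL^2}.\tag{8}$$
These bounds also justify the use of Fubini's theorem in the next step.

*The mean.* The generating functional of the Poisson process gives $\mathrm E\prod_\ell(1+\mathrm ita_\ell)=e^{\mathrm itP_jf(x)}$. Hence $\mathrm EH_x(u)=\tau_IH(\tau_I(u-P_jf(x)))$, and
$$\mathrm E\Phi(x)=\int|h(x)+v/\tau_I|^pH(v)\,dv .$$
This differs from $|h(x)|^p$ by at most $C_p\tau_I^{-p}$. Therefore
$$\sum_I|\mathrm EZ_I|\le C_p(\theta j)^{-p/2}\varsigma^p.\tag{9}$$
For inactive $I$, the variable $Z_I$ is not random.

*Concentration.* Put $W=d^{p-1}\varsigma+\varsigma^p$. Hölder's inequality and (6) give
$$\sum_I\beta_I\le C2^{j/(32p)}W,\qquad\max_I\beta_I\le C2^{j/(32p)-j/(2p)}W.$$
So $(\sum\beta_I^2)^{1/2}\le C2^{j/(32p)-j/(4p)}W$.

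Split the active intervals into a bounded number of families, within each of which the $I^*$ are disjoint. Within a family the variables $Z_I1_{\Omega_I}$ are independent. By Hoeffding's inequality, outside an event of probability $C\exp(-2^{j/(16p)})$,
$$\Big|\sum_{I\text{ active}}\big(Z_I1_{\Omega_I}-\mathrm EZ_I1_{\Omega_I}\big)\Big|\le C2^{-3j/(16p)}W.$$
Since $2^{j/(16p)}\ge n^{1/(32p(r+2))}$, the assumption on $N$ permits a union bound over all $i$ and $j$. We also require all the $\Omega_I$ to hold. The total probability of failure is then at most $n^{-a}$ for large $n$.

On the remaining event, (8) and (9) give
$$|\hat d_{ij}^{\,p}-d^p|\le2^{-j/(8p)}W+C_p(\theta j)^{-p/2}\varsigma^p\le\varepsilon_jd^{p-1}+\varepsilon_j^p.$$
If $d\ge\varepsilon_j$, use $|\hat d_{ij}-d|\le|\hat d_{ij}^{\,p}-d^p|/d^{p-1}$. Otherwise use $|\hat d_{ij}-d|\le|\hat d_{ij}^{\,p}-d^p|^{1/p}$. In both cases $|\hat d_{ij}-d|\le2\varepsilon_j$. ∎

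### 3.2. Proof of Lemma 2

For functions $g$ supported in a fixed bounded interval, the definition of $\mathcal A_k$ gives
$$\begin{aligned}\|(\mathcal A_kg)^{(i)}\|_\pi&\le C\min\big(\|g^{(i)}\|_\pi,\,2^{ki}\|g\|_\pi\big)\qquad(i=0,r),\\ \|\mathcal A_kg-g\|_\pi&\le C2^{-k}\big(\|g\|_\pi+\|g'\|_\pi\big).\end{aligned}\tag{10}$$
Write $b_l=b_l^\pi(h)$ and decompose
$$\mathcal A_kh-P_kh=\sum_{l<k}(\mathcal A_kQ_lh-Q_lh)+\sum_{l\ge k}\mathcal A_kQ_lh .$$
By (1) and (10), the energy at level $j$ of the term indexed by $l$ is at most
$$Cb_l\min\big(2^{l-k},2^{-r(j-l)_+}\big)\quad\text{if }l<k,\qquad Cb_l2^{-r(j-k)_+}\quad\text{if }l\ge k.$$
For fixed $j$ and $l$, the sum of these bounds over all $k$ is at most $Cb_l(1+|j-l|)2^{-r(j-l)_+}$. Hence
$$\Big\|\sum_{k=J+1}^{2J}(\mathcal A_kh-P_kh)\Big\|\le C\sum_{i\in\mathbb Z}(1+|i|)2^{-ri_+}\mathcal N(b_{\cdot-i})\le C\|h\|.$$
The series converges by (3), because $s_1>0$ and $s_2<r$. Monotonicity of $\mathcal N$ gives $\|P_kh\|\le\|h\|$. Dividing by $J$ completes the proof. ∎

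### 3.3. Proof of Lemma 3

Let $f_1\in\mathcal F$. Choose an allowed $\pi'$ with $|1/\pi'-1/\pi|\le J^{-3}$. Let $B'$ and $t_l$ be the smallest elements of $\mathcal G$ not below $B$ and $b_l^{\pi'}(f_1)$, respectively.

A density on $[-B',B']$ has at most $C2^l$ non-zero coefficients at level $l$. For $l<J^2$, its energies $b_l^\pi$ and $b_l^{\pi'}$ therefore agree up to a factor $1+C/J$. In particular the $t_l$ exist for large $n$. By (4), $\|f_1-P_{J^2}f_1\|_p\le C2^{-s_1J^2}\le2^{-J^{3/2}}$. So these parameters define a cell $\mathcal C$ containing $f_1$.

*Mapping the cell into the ball.* Let $f\in\mathcal C$ and $h=P_{J^2}f$. For $l<J^2$,
$$b_l^\pi(h)\le(1+C/J)\big(b_l^\pi(f_1)+2^{-(r+1)J^2}\big).$$
Since $w_l\le C2^{s_2l}$, it follows that $\|h\|\le M+C/J$. In particular $\|f\|_p\le C$.

The function $\mathcal A(f-h)$ has bounded support. Its derivatives up to order $r$ are bounded by $C2^{2J(r+1)}\|f-h\|_1\le C2^{2J(r+1)-J^{3/2}}$. By (1) and $\sum_l2^{-rl}w_l<\infty$, its norm is at most $1/J$. Lemma 2 now gives
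$$\|\mathcal Af\|\le M+C/J.$$
Moreover, (1) and (10) give
$$\|\mathcal Af-f\|_p\le C\sum_l\min(1,2^{l-J})2^{-s_1l}+C2^{-J^{3/2}}\le n^{-2}.$$

Put $\delta=2/\sqrt L$ and $g=(1-\delta)\mathcal Af+\delta f_0$. This is a density on $[-B,B]$. Because $\|f_0\|<M$ and $1/J=o(\delta)$, we have $g\in\mathcal F$ for large $n$.

*Transferring an estimate.* From observations of $f$ we simulate $n$ observations of $g$. Each is drawn from $f_0$ with probability $\delta$. Otherwise it is obtained by passing a fresh observation of $f$ through the Markov kernel $\mathcal A$.

The number of observations of $f$ required is binomial with parameters $n$ and $1-\delta$. It exceeds $m$ with probability at most $e^{-cn/L}$, and in that case we return $0$. Otherwise we apply an arbitrary estimate $\hat g$ to the simulated sample and return $(\hat g-\delta f_0)/(1-\delta)$. The error is then
$$\frac{\hat g-g}{1-\delta}+\mathcal Af-f .$$
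The procedure does not depend on $f\in\mathcal C$. Thus
$$R_m(\mathcal C)\le\frac{R_n(\hat g;\mathcal F)}{1-\delta}+n^{-2}+Ce^{-cn/L}.$$
Taking the infimum over $\hat g$ proves the lemma. ∎

### 3.4. Proof of Theorem 2

We work on the event of Lemma 1, with the constant $c$ of that lemma. Put $\rho_j=\sup_{l\ge j}\|f-P_lf\|_p$. For $l\ge j$ we have $f-P_lf=(\mathrm{Id}-P_l)(f-P_jf)$, so $\rho_j\le C\|f-P_jf\|_p$. The sequence $\rho_j$ is non-increasing. The sequence $v_j$ is increasing on $\mathcal J_n$, with $v_{j+1}\le2v_j$.

Let $j^*$ be the smallest $j\in\mathcal J_n$ with $\rho_j\le cv_j$. If there is none, let $j^*$ be the largest element of $\mathcal J_n$. In the first case, $|\hat d_{il}-\|g_i-f\|_p|\le3\varepsilon_l$ for all $i$ and all $l\ge j^*$. In both cases $j^*$ satisfies the condition defining $\hat\jmath$, so $\hat\jmath\le j^*$. Hence, for every $i$,
$$\big|\hat d_{i\hat\jmath}-\|g_i-f\|_p\big|\le3(\varepsilon_{\hat\jmath}+\varepsilon_{j^*})+2\varepsilon_{j^*}+\rho_{j^*}\le C(v_{j^*}+\rho_{j^*}).$$

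The right side is at most $C(v_j+\rho_j)$ for every $j\in\mathcal J_n$. For $j>j^*$ this holds because $\rho_{j^*}\le cv_{j^*}\le cv_j$. For $j<j^*$ it holds because $\rho_j\ge\rho_{j^*}$ and $\rho_j\ge\rho_{j^*-1}>cv_{j^*}/2$. Since $\hat\imath$ minimizes $\hat d_{i\hat\jmath}$, the theorem follows. ∎

### 3.5. Proof of Theorem 1 and Corollary 1

Replacing a candidate of norm greater than $n$ by $0$ does not increase its loss when $\|f\|_p\le n/2$. Condition on the first $m$ observations and apply Theorem 2 to the other $n-m$, with $a=4p$. The list is small enough, since $\log N\le CL^8$. On the exceptional event the loss is at most $n+C$.

For $j\in\mathcal J_{n-m}$ we have $(n-m)\Gamma_j\ge cn\sqrt L$. So, by (4), every estimate $\tilde f$ in the list satisfies
$$R_n(f^\star,f)\le R_m(\tilde f,f)+C\min_{j\in\mathcal J_{n-m}}\Big(\frac1{w_j}+\frac{2^{j/2}}{n^{1/2}L^{1/4}}\Big)+\frac Cn.\tag{11}$$

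Let $j_n$ be the smallest $j\ge0$ with $2^{j/2}w_j\ge\sqrt n$, and put $r_n=\sqrt{2^{j_n}/n}$. Then
$$r_n\asymp1/w_{j_n},\qquad cn^{1/(2s_2+1)}\le2^{j_n}\le Cn^{1/(2s_1+1)}.$$
Take $j=j_n+i$ with $2^i\asymp L^{1/(4s_1+2)}$. This level belongs to $\mathcal J_{n-m}$ for large $n$. So the minimum in (11) is at most
$$Cr_n\big(2^{-s_1i}+2^{i/2}L^{-1/4}\big)\le Cr_nL^{-s_1/(4s_1+2)}.\tag{12}$$
For $f\in\mathcal F$, let $\tilde f$ be the estimate attached to the cell given by Lemma 3. We obtain
$$R_n(f^\star;\mathcal F)\le(1+C/\sqrt L)R_n(\mathcal F)+Cr_nL^{-s_1/(4s_1+2)}+C/n .$$

It remains to check the classical bound $R_n(\mathcal F)\ge cr_n$. Choose about $c2^{j_n}$ wavelets $\psi_{j_nk}$ with disjoint supports inside an interval on which $f_0$ is bounded below. Consider the functions
$$f_0+c_0n^{-1/2}\sum_k\pm\psi_{j_nk}.$$
The perturbation has sup-norm at most $Cr_n\to0$, and its norm $\|\cdot\|$ is at most $Cc_0r_nw_{j_n}\le Cc_0$. For small $c_0$ these functions therefore belong to $\mathcal F$. Changing one sign moves the density by at most $Cc_0^2/n$ in squared Hellinger distance. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a minimax $L^1$ risk of at least $cr_n$ on the interval. Hölder's inequality then gives $R_n(\mathcal F)\ge cr_n$. Since $r_n\ge n^{-1/2}$, Theorem 1 follows.

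For the corollary, (11) and (12) remain valid with $w_j=2^{js}$ and $s_1=s_2=s<r+1$. This is the first assertion of (a).

For the second, let $\bar p=\max(p,2)$ and $2^j\le m$. By Rosenthal's inequality, the $\bar p$th central moment of the projection estimate at $x$ is at most
$$C(2^j/m)^{\bar p/2}\big(\bar f(x)^{\bar p/2}+\bar f(x)\big),$$
with $\bar f$ as in Section 3.1. The last factor has bounded integral, and the supports are bounded. So the risk of this estimate is at most $C(2^{-js}+\sqrt{2^j/m})$. Choose $2^j\asymp n^{1/(2s+1)}$.

For (b), add to the list an estimate within $1/n$ of minimax, for sample size $m$, for each of the first $n$ sets of the collection. Apply the transfer argument of Section 3.3 with $\mathcal A$ replaced by the identity and $f_0$ any element of $\mathcal C$. By convexity, it gives $R_m(\mathcal C)\le(1+C/\sqrt L)R_n(\mathcal C)+1/n$. Part (a) completes the proof. ∎

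### 3.6. Proof of Theorem 3

Let $K$ be the smallest odd integer not below $4L$, and take $\nu$ from Lemma 4. With $\delta_0$ the unit mass at $0$, the measures
$$\mu_\pm=|\nu|\pm\nu+(1-|\nu|(\mathbb R))\delta_0$$
are probabilities. They satisfy $\int(1+|u|)^pd\mu_\pm\le3$. Since $D$ is odd and $|\nu|$ is even, $\pm\int D\,d\mu_\pm\ge c_1$.

Take $2^j\asymp(nL)^{1/(2s+1)}$ and $\epsilon=c_0(nL)^{-1/2}$, with $c_0$ small. Choose a set $\mathcal K$ of about $c2^j$ indices for which the $\psi_{jk}$ are supported in disjoint intervals $I_k$ on which $f_0\ge c$. Put
$$g_\pm=f_0\pm\epsilon\sum_{k\in\mathcal K}\psi_{jk},\qquad f_U=f_0+\epsilon\sum_{k\in\mathcal K}U_k\psi_{jk},$$
where the $U_k$ are independent with common law $\mu_+$ or common law $\mu_-$. As $\epsilon2^{j/2}K\to0$, these are densities. For small $c_0$, we have $g_\pm\in\mathcal F$.

*Separation.* Under $\mu_\pm$, Hoeffding's inequality shows that, with probability tending to $1$,
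$$\sum_k(1+|U_k|)^p\le4|\mathcal K|,\qquad\pm\sum_kD(U_k)\ge c_1|\mathcal K|/2 .$$
On this event $\|f_U\|_{spq}\le\|f_0\|_{spq}+Cc_0\le M$. Both distances $\|f_U-g_\pm\|_p$ are at most $C\epsilon2^{j/2}$, and
$$\|f_U-g_-\|_p^p-\|f_U-g_+\|_p^p=\epsilon^p\|\psi_{j0}\|_p^p\sum_kD(U_k).$$
Thus the candidate whose sign matches the prior is closer to $f_U$, by at least $c\epsilon2^{j/2}\asymp(nL)^{-s/(2s+1)}$.

*Indistinguishability.* Each $\psi_{jk}$ has integral zero. So the allocation of the observations to the $I_k$ has a law that does not depend on $U$. Given the allocation, the groups are independent under either mixture.

Let $n_k$ be the size of group $k$, let $p_k=\int_{I_k}f_0$, and let $\zeta_k=\epsilon^2\int\psi_{jk}^2/f_0$. By the Cauchy–Schwarz inequality under $f_0$, the squared $L^1$ distance between the two conditional laws of group $k$ is at most
$$4\iint(1+\zeta_kuu'/p_k)^{n_k}\,d\nu(u)\,d\nu(u').$$
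For small $c_0$ we have $n\zeta_kK\le e^{-2}$. Averaging over the binomial variable $n_k$ and using the vanishing moments, we get
$$4\sum_{i>K}\binom ni\zeta_k^i\Big(\int u^id\nu\Big)^2\le4\sum_{i>K}\Big(\frac{en\zeta_kK^2}i\Big)^i\le4\sum_{i>K}e^{-i}\le Cn^{-4}.$$
The total variation distance between the two mixtures is therefore at most $C2^jn^{-2}\to0$. Under one of the priors, any rule selects the wrong sign with probability at least $1/2-o(1)$. Together with the separation, this proves the theorem. ∎

## Appendix: Proof of Lemma 4

By the Hahn–Banach theorem, the maximum of $\int D\,d\nu$ under the first two constraints equals
$$e_K=\inf_{\deg P\le K}\ \max_{|u|\le K}\frac{|D(u)-P(u)|}{(1+|u|)^p}.$$
Since $D$ is odd, a maximizer can be replaced by its odd part. So it suffices to show that $\liminf e_K>0$.

Suppose instead that polynomials $P_K$ have weighted error tending to $0$ along a sequence of odd $K$. The function
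$$S_K(u)=\frac{\sin(K\arcsin(u/K))}u$$
is a polynomial of degree $K-1$. It satisfies $|S_K(u)|\le\min(2,1/|u|)$ on $[-K,K]$, and it converges to $(\sin z)/z$ locally uniformly in $\mathbb C$.

The polynomial $P_KS_K^{\lceil p\rceil}$ has degree at most $(\lceil p\rceil+1)K$ and is bounded by $C$ on $[-K,K]$. Bernstein's growth inequality states that a polynomial of degree $d$, bounded by $1$ on $[-1,1]$, is bounded by $(|z|+\sqrt{1+|z|^2})^d$ at any $z\in\mathbb C$. After rescaling, it shows that $P_KS_K^{\lceil p\rceil}$ is uniformly bounded on the disc $|z|\le2$.

The function $(\sin z)/z$ has no zero on this disc, so the $P_K$ are uniformly bounded there as well. By Montel's theorem, a subsequence converges on $|z|<2$ to a holomorphic function, which equals $D$ on $(-2,2)$. But $D$ is not analytic at $1$ when $p$ is not an even integer. This is a contradiction. ∎
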